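# Sharp detection and identification of short segments when the unknown noise distribution changes along the sequence

Claude

*Autonomous unpublished manuscript*

**Summary.** We study segments of length at most $L$ among $n$ independent observations whose errors have median zero and otherwise unknown, unequal distributions. We construct one procedure that controls the familywise error rate under all such noise. Its power is governed by $\Lambda=\sum_t\exp(-K_t)$, where $K_t$ is the Kullback–Leibler divergence between the data around a segment and the noise at position $t$. Suppose that the distributions belong to a smooth parametric family, which need not be known, and form at most $b$ runs in any $L$ consecutive sites, where $b\log L=o(\log n)$. If $\Lambda\le n^{-\varepsilon}$ and the segment has a mild excess of positive signs, the procedure detects it. It also identifies such segments when they are sparse and well separated. If $\Lambda\ge n^{\varepsilon}$, no test detects the segment at every position, even when given all $n$ noise distributions. A version at finite resolution needs no parametric assumption. For $\log^3 n\le L=n^{o(1)}$ the condition on $b$ cannot be weakened. Explicit boundaries follow for noise with varying nuisance parameters and for noise that is arbitrary at $n^\rho$ sites.

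*Keywords*: Copy number variant; Detection boundary; Heterogeneous noise; Scan statistic; Sign test; Weighted Bonferroni procedure

## 1. Introduction

A copy number variant appears in read depth data as a short stretch on which the level is shifted. The errors in such data are not Gaussian, and their distribution varies along the genome with base composition and mappability. Cai *et al.* (2012) dealt with the first difficulty by taking local medians. They assumed independent and identically distributed (IID) errors with a symmetric density $h$ that is regular at 0. Their method finds a short segment of length $k$ and height $\mu$, covering many bins, once $k\mu^2$ exceeds $2\log(n)/\{4h(0)^2\}$ by a fixed factor.

That work left two matters unresolved. Its lower bound applies only to procedures that see nothing but the medians. Its IID assumption is also doubtful for read depths, as the authors pointed out, and in their simulations false selections increased with the heterogeneity of the noise. We ask what the limit is for *all* procedures when the noise distribution is both unknown and changing, and whether one procedure can reach it.

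Our model is

$$Y_i=\sum_{j=1}^q\mu_j\mathbf 1\{i\in I_j\}+\xi_i,\qquad 1\le i\le n. \tag{1}$$

The segments $I_j$ are disjoint intervals of length at most $L$. We take $\mu_j>0$; deletions are treated symmetrically. The errors are independent, and $\xi_i$ has a distribution $P_i$ with median zero, in the sense that $P_i(0,\infty)=\frac12$. We call $P=(P_1,\ldots,P_n)$ a *noise sequence*. Only $L$ is known.

For IID Gaussian errors, sharp constants were obtained by Arias-Castro *et al.* (2005) and Jeng *et al.* (2010). Arias-Castro *et al.* (2018) analysed permutation and rank scans under an unknown IID background. Davis and Walther (2026) gave a change point procedure that is valid under local exchangeability, with optimality results in Gaussian noise. For Gaussian errors with changing variance, Pein *et al.* (2017) attained the optimal rate, with a gap in the constant. Walther and Perry (2022) treated heteroscedastic symmetric errors by self-normalization. The methods of Jula Vanegas *et al.* (2022) and Fryzlewicz (2024) allow arbitrary heterogeneity but use only signs, and so have the same local efficiency as the median. We know of no earlier sharp boundary for a given unknown, asymmetric and heterogeneous noise sequence.

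Our results are as follows.

(a) The *rarity-weighted sign scan* (RWS) controls the familywise error rate in finite samples under every noise sequence (theorem 1).

(b) Suppose that the distributions lie in an unknown smooth family and change $o(\log n/\log L)$ times in any $L$ consecutive sites. Under a mild condition on the signs, the RWS attains the detection boundary of an oracle that knows every $P_i$ (theorem 4). Theorems 2 and 3 give a non-parametric version at finite resolution, and theorem 6 gives identification of sparse, separated segments.

(c) For $\log^3n\le L=n^{o(1)}$, no procedure can match the oracle if the permitted number of changes is a fixed positive multiple of $\log n/\log L$ (theorem 5).

(d) For smooth noise and segments much longer than $\log n$, the boundary becomes explicit (Section 4). If nuisance parameters vary, the RWS attains the efficient information of that model without being told the model. If $n^\rho$ sites have arbitrary noise, they cost nothing as long as $\rho$ does not exceed the efficiency of the median. The constant of Cai *et al.* (2012) is the exact answer at $\rho=1$.

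The procedure rests on a counting argument. We summarize each window by a segmented histogram and charge it a Bonferroni correction only for the windows with the same summary, together with the cost of describing that summary. There are only $n^{o(1)}$ simple summaries. A window whose simple summary is not imitated by the noise therefore needs little further evidence, and a few reserved signs provide it. The condition for the noise to produce no imitation turns out to be the one that the oracle needs.

The ingredients have precedents. Screening on one part of the data and testing on another goes back to Cox (1975); see also Wasserman and Roeder (2009). Data-driven hypothesis weights were studied by Ignatiadis and Huber (2021). Dümbgen and Spokoiny (2001) and Walther and Perry (2022) calibrated scans separately by length, whereas we also calibrate by the local shape of the data. The idea that histograms give universal tests because there are few of them is due to Hoeffding (1965). Our summary is a penalized likelihood segmentation (Yao, 1988), which we analyse as a two-part code (Barron and Cover, 1991; Merhav, 1993). The lower bounds use the standard truncated second-moment method.

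Section 2 presents the procedure and the detection theory, and Section 3 treats identification. Section 4 computes explicit boundaries, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Window signatures and robust detection

### 2.1. Signatures

A *window* is an interval of at most $L$ sites. For a resolution $r\ge1$, put $M=2^r$. Let $\mathcal A_r$ be the partition of the real line into $M$ right-closed intervals, called *cells*, with cut points $\tan\{\pi(j/M-\frac12)\}$, $0<j<M$. These partitions are nested, generate the Borel sets and have 0 as a cut point.

At resolution $r$, sites divisible by $M$ are *reserved* and all others are *screening* sites. The *word* $x$ of a window lists, for each of its screening sites, the cell that contains $Y_i$. Two windows have the same *frame* if one is a translate of the other by a multiple of $M$, and we then identify their sites. There are at most $ML$ frames.

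A *model* $s$ on a frame divides the frame into $|s|$ intervals. It assigns to each interval a vector of $M$ cell counts, whose total is the number of screening sites in that interval. Normalizing the counts gives a product distribution $\mathcal L_s$ on words. Put $\kappa=(M+2)\log(L+1)$. A frame has at most $(L+1)^{(M+1)j}$ models with $j$ intervals, so

$$\sum_s e^{-\kappa|s|}\le\sum_{j\ge1}(L+1)^{-j}=1/L. \tag{2}$$

The *signature* $\sigma(x)$ is the model that attains

$$\Gamma(x)=\max_s\, e^{-2\kappa|s|}\mathcal L_s(x),$$

with ties broken by a fixed ordering of the models.

A signature nearly determines every simple additive statistic of the word. A *score* is a function $f(x)=\sum_i f_i(x_i)$, where the sum is over screening sites. Write $\|f\|^2=\sum_i\|f_i\|_\infty^2$. We say that a score or a product distribution has at most $d$ *steps* if the frame splits into at most $d$ intervals, on each of which its components do not depend on $i$.

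**Lemma 1.** Let $f$ be a score with at most $d$ steps.

(a) If $S$ is a product distribution with at most $j$ steps and $\Gamma(x)\le e^vS(x)$, then

$$|f(x)-E_Sf|\le\|f\|\{2v+4\kappa(j+d)\}^{1/2}.$$

(b) If $\sigma(x)=\sigma(x')$, then $|f(x)-f(x')|\le4\|f\|(\kappa d)^{1/2}$.

The lemma is deterministic. It therefore applies simultaneously to log-likelihood ratios that the procedure does not know.

### 2.2. The rarity-weighted sign scan

Fix a level $\alpha$. Carry out the following steps for every $r\ge1$ with $2^r\le\log n$.

*Step 1*: compute the signature $\sigma_W$ of every window $W$. Let $N_r(W)$ be the number of windows, including $W$, with the same frame and signature.

*Step 2*: give $W$ the weight

$$\omega_r(W)=\frac{e^{-\kappa|\sigma_W|}}{M\,N_r(W)}.$$

*Step 3*: for a window $J$ with $\nu$ reserved sites, of which $B$ have $Y_i>0$, compute $p_r(J)=\Pr\{\mathrm{Bin}(\nu,\frac12)\ge B\}$.

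*Step 4*: flag $J$ if $p_r(J)\le\alpha\,\omega_r(W)/(ML^2)$ for some window $W\supseteq J$.

The RWS rejects the hypothesis $q=0$ if any interval is flagged. Dynamic programming (Jackson *et al.*, 2005) gives all signatures with a common left end point in $O(L^2M)$ operations. Including sorting, the whole procedure takes $O(nL^2\log^2n)$ arithmetic operations.

**Theorem 1.** In model (1), for every $n$ and every noise sequence, with probability at least $1-\alpha$ every flagged interval meets a segment.

### 2.3. The detection boundary

A *pattern* $Q=(Q_1,\ldots,Q_w)$, with $w\le L$, lists the distributions of the observations in a window around one segment. On an interval $I$ of $k$ indices, each $Q_i$ is a median zero distribution shifted by $\mu$. Outside $I$, each $Q_i$ has median zero. The pattern may consist of the segment alone, or it may include flanking sites. Put

$$\gamma=\min_{i\in I}Q_i(0,\infty)-\tfrac12 .$$

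For $0\le t\le n-w$, let $W_t=\{t+1,\ldots,t+w\}$. Let $P[t]$ be the product distribution that has marginals $Q$ on $W_t$ and $P_i$ elsewhere. It is an instance of model (1) with one segment, and every such instance has this form. The risk of a test $\psi$ is

$$R(\psi;Q,P)=E_P\psi+\max_tE_{P[t]}(1-\psi).$$

A small risk means that the test finds the pattern wherever it is placed. In $\inf_\psi R(\psi;Q,P)$ the test may depend on both $P$ and $Q$.

Let $K_r(F,G)=\sum_{A\in\mathcal A_r}F(A)\log\{F(A)/G(A)\}$. As $r\to\infty$, this increases to the Kullback–Leibler divergence $K_\infty(F,G)$. Define

$$\Lambda_r(Q,P)=\sum_{t=0}^{n-w}e^{-K_{r,t}},\qquad K_{r,t}=\sum_{i=1}^wK_r(Q_i,P_{t+i}). \tag{3}$$

Informally, $\Lambda_r$ counts the noise windows that are expected to imitate the pattern. It does not increase when the resolution is refined or flanking sites are added.

The quantities $P$, $Q$, $L$ and $b\ge1$ may depend on $n$. A *run* is a maximal stretch of equal distributions. We use four conditions:

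$$Q\text{ has at most }b\text{ runs, and }P\text{ has at most }b\text{ runs in each window}; \tag{4}$$

$$P_i(A)\ge c_r\ \text{ and }\ Q_i(A)\ge c_r\quad\text{for all }i,\ r\text{ and }A\in\mathcal A_r; \tag{5}$$

$$L\to\infty,\qquad b\log L=o(\log n); \tag{6}$$

$$k\gamma^2/(b\log L)\to\infty. \tag{7}$$

The constants $c_r>0$ do not depend on $n$. Condition (5) holds, for example, when all densities are bounded below by one positive function. Condition (7) is much weaker than the requirement of the ordinary sign scan, which needs $k\gamma^2$ to be about $\frac12\log n$ when $\gamma$ is small.

Write $\psi_{\rm RWS}$ for the RWS test with $\alpha=1/L$. It uses none of $b$, $c_r$, $P$ or $Q$.

**Theorem 2.** Assume conditions (4)–(7). If $\Lambda_r(Q,P)\le n^{-\varepsilon}$ for some fixed $r<\infty$ and $\varepsilon>0$, then $R(\psi_{\rm RWS};Q,P)\to0$.

More generally, let $\mathcal E$ be any set of sites. The conditions on $P$ in (4) and (5) are needed only on windows that avoid $\mathcal E$, provided that $K_{r,t}$ in (3) is replaced by $2k\gamma^2$ whenever $W_t$ meets $\mathcal E$.

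The next result is the converse.

**Theorem 3.** Assume conditions (4)–(6), and suppose that $\Lambda_r(Q,P)\ge n^{\varepsilon}$ for some fixed $r\le\infty$ and $\varepsilon>0$.

(a) If $r<\infty$, there is a noise sequence $P'$ with $P_i'(A)=P_i(A)$ for all $i$ and $A\in\mathcal A_r$ such that $\inf_\psi R(\psi;Q,P')\to1$. It satisfies condition (4) with $3b$ in place of $b$, and condition (5) with other constants.

(b) If $r=\infty$ and, for a constant $C$ and all $i$ and $j$,

$$\mathrm{var}_{Q_i}\{\log(\mathrm dQ_i/\mathrm dP_j)\}\le C\,K_\infty(Q_i,P_j), \tag{8}$$

then $\inf_\psi R(\psi;Q,P)\to1$.

Thus exact knowledge of the cell probabilities of every $P_i$, at any fixed resolution, does not improve on the RWS. For smooth families, even complete knowledge of the noise does not.

Call a fixed family of distinct, everywhere positive densities $\{f_\theta:\theta\in\Theta\}$ *smooth* if the following hold:

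- $\Theta\subset\mathbb R^d$ is compact and convex, with non-empty interior;
- $\log f_\theta(y)$ is continuously differentiable in $\theta$, with gradient $\dot\ell_\theta(y)$;
- $|\dot\ell_\theta|\le G$ for a function $G$ with $\sup_\theta E_\theta G^3<\infty$;
- the information $\mathcal I(\theta)=E_\theta\dot\ell_\theta\dot\ell_\theta^{\rm T}$ is non-singular for every $\theta$.

**Theorem 4.** Suppose that all $P_i$ and $Q_i$ belong to one smooth family and that conditions (4) and (6) hold. Fix $\varepsilon>0$.

(a) If $\Lambda_\infty(Q,P)\le n^{-\varepsilon}$ and condition (7) holds, then $R(\psi_{\rm RWS};Q,P)\to0$.

(b) If $\Lambda_\infty(Q,P)\ge n^{\varepsilon}$, then $\inf_\psi R(\psi;Q,P)\to1$.

By Pinsker's inequality, each exponent in (3) is at least $2k\gamma^2$. Suppose that $k\gamma^2\ge c\log n$ for some $c>0$. Then condition (7) follows from condition (6), and multiplying the exponents by $1\pm\delta$ changes $\Lambda_\infty$ by a factor of at least $n^{2c\delta}$. In this case theorem 4 determines the information needed for detection up to a factor $1+o(1)$.

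The restriction on the number of runs is necessary.

**Theorem 5.** Let $c>0$, $L\ge\log^3n$, $\log L=o(\log n)$ and $b=\lfloor c\log n/\log L\rfloor$. There are a pattern $Q$ with $k\gamma^2\asymp\log n$, a set $\mathcal P$ of noise sequences and an $\varepsilon>0$ with the following properties. All the distributions belong to one smooth Gaussian family. For large $n$, every $P\in\mathcal P$ satisfies condition (4) and $\Lambda_\infty(Q,P)\le n^{-\varepsilon}$. Moreover,

$$\sup_{P\in\mathcal P}\inf_\psi R(\psi;Q,P)\to0,\qquad \inf_\psi\sup_{P\in\mathcal P}R(\psi;Q,P)\to1 .$$

## 3. Robust segment identification

The flagged intervals also locate the segments, after one further step.

*Step 5*: group the flagged intervals from all resolutions into the connected components of their intersection graph. For each component, take the smallest right end point and the largest left end point of its members, and report the interval between these two sites.

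**Theorem 6.** In model (1), suppose that distinct segments are more than $2L$ sites apart.

(a) Under any noise sequence, with probability at least $1-\alpha$, every reported interval meets a segment.

(b) Suppose in addition that $L\to\infty$, $\alpha\ge1/L$ and $u:=b\log L+\log q=o(\log n)$. Fix $r<\infty$ and $\varepsilon>0$. Let $\mathcal S$ index a set of segments, each of which lies in a window whose pattern $Q^{(j)}$ satisfies conditions (4) and (5) and $\Lambda_r(Q^{(j)},P)\le n^{-\varepsilon}$. Let $\gamma_j$ be the value of $\gamma$ for $Q^{(j)}$, and assume that $\min_{j\in\mathcal S}|I_j|\gamma_j^2/u\to\infty$. Then, with probability at least $1-\alpha-o(1)$, each $I_j$ with $j\in\mathcal S$ meets exactly one reported interval $\hat I_j$, and

$$\hat I_j\subseteq I_j,\qquad |I_j\setminus\hat I_j|\le Cu/\gamma_j^2=o(|I_j|).$$

If all the distributions belong to one smooth family, $r=\infty$ is also allowed.

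The guarantee for the segments in $\mathcal S$ holds even if the others are too weak to detect. If $\mathcal S$ contains every segment and $\alpha=1/L$, then $q$ is recovered with probability tending to 1. The dissimilarity $1-|\hat I_j\cap I_j|/(|\hat I_j||I_j|)^{1/2}$ used by Cai *et al.* (2012) then tends to 0 in probability, uniformly in $j$.

## 4. Explicit boundaries under various noise distributions

In this section the pattern $Q$ consists of $k$ copies of $h(\cdot-\mu)$, where $h$ is a fixed density with median zero. We assume condition (6) and

$$k\le L,\qquad k/\log n\to\infty,\qquad k\mu^2=2a\log n$$

for a constant $a>0$. We say that *the RWS attains the boundary $a^*$ over a class $\mathcal P$* if both of the following hold:

- $\sup_{P\in\mathcal P}R(\psi_{\rm RWS};Q,P)\to0$ whenever $a>a^*$;
- $\inf_\psi\sup_{P\in\mathcal P}R(\psi;Q,P)\to1$ whenever $a<a^*$.

### 4.1. Varying nuisance parameters

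Let $h_\tau$, $\tau\in T$, be densities with median zero such that $\{h_\tau(\cdot-\mu):|\mu|\le1,\ \tau\in T\}$ is smooth. Let $h=h_{\tau_0}$, where $\tau_0$ is interior to $T$. The efficient information for $\mu$ (Stein, 1956) is

$$\mathcal I^*=\mathcal I_{\mu\mu}-\mathcal I_{\mu\tau}\mathcal I_{\tau\tau}^{-1}\mathcal I_{\tau\mu},$$

evaluated at $(0,\tau_0)$.

**Corollary 1.** Over the class of all sequences $(h_{\tau_1},\ldots,h_{\tau_n})$ that satisfy condition (4), the RWS attains the boundary $a^*=1/\mathcal I^*$.

The RWS does not depend on the family, so it is optimal for all such families at once.

### 4.2. Sites with arbitrary noise

**Corollary 2.** Suppose that $\{h(\cdot-\mu):|\mu|\le1\}$ is smooth, with Fisher information $\mathcal I$, and let $0\le\rho\le1$. Over the class of all noise sequences that differ from $h$ at no more than $n^\rho$ sites, the RWS attains the boundary

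$$a^*=\max\Big\{\frac1{\mathcal I},\ \frac{\rho}{4h(0)^2}\Big\}.$$

Let $e(h)=4h(0)^2/\mathcal I\le1$ be the asymptotic efficiency of the sample median. The corollary gives this number a second meaning: up to $n^{e(h)}$ sites may have arbitrary median zero noise at no first-order cost, and no larger exponent has this property. At $\rho=1$ the constant of Cai *et al.* (2012) is optimal among all tests, including those that use the raw data. Table 1 gives examples.

**Table 1.** Boundary $a^*$ for standard densities centred at their medians

| Density $h$ | IID noise | Varying scale | Arbitrary noise outside the segment | $e(h)$ |
|---|---|---|---|---|
| Normal | 1 | 1 | 1.57 | 0.64 |
| Cauchy | 2 | 2 | 2.47 | 0.81 |
| Logistic | 3 | 3 | 4 | 0.75 |
| Gumbel | 1 | 1.38 | 2.08 | 0.48 |

## 5. Conclusion and further discussion

Under the conditions of theorem 4, a short segment can be found at every position when the noise is unlikely to imitate it, and cannot when the noise imitates it polynomially often. Reaching this boundary requires no knowledge of the noise. It is also compatible with finite sample error control under the median assumption alone.

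The results have several limitations. The optimality theory is first order. Our penalties were chosen to make the proofs short, and we do not claim that the RWS beats local medians at current sample sizes. The errors are independent, their common median is known, and the segments have length $n^{o(1)}$. The lower bounds concern the worst position of a pattern that carries its own noise distribution, so a test with prior knowledge of where that pattern can occur may do better. Finally, theorem 5 shows that ignorance of the noise has a price when $b\log L$ is of order $\log n$, but we have not determined that price.

## Appendix A: Proofs

Constants $C$ may change from line to line and do not depend on $n$. We repeatedly use Hölder's inequality, for sums of at most $n$ terms and $0<\delta<1$, in the form

$$\sum_te^{-(1-\delta)K_t}\le n^\delta\Big(\sum_te^{-K_t}\Big)^{1-\delta}. \tag{9}$$

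### A.1. Proof of lemma 1

Empirical frequencies maximize the likelihood on each interval. Hence every product distribution $S'$ with at most $j'$ steps satisfies

$$S'(x)\le e^{2\kappa j'}\Gamma(x). \tag{10}$$

For real $\lambda$, the tilted distribution $S'=Se^{\lambda f}/E_Se^{\lambda f}$ is a product distribution with at most $j+d$ steps. Since $\Gamma(x)>0$, the hypothesis of part (a) implies $S(x)>0$. Inequality (10) then gives

$$\lambda f(x)-\log E_Se^{\lambda f}\le v+2\kappa(j+d).$$

By Hoeffding's lemma, $\log E_Se^{\lambda f}\le\lambda E_Sf+\lambda^2\|f\|^2/2$. Optimizing over $\lambda$ proves part (a).

For part (b), let $s$ be the common signature. Apply part (a) to both words with $S=\mathcal L_s$, $j=|s|$ and $v=-2\kappa|s|$. Both $f(x)$ and $f(x')$ are within $2\|f\|(\kappa d)^{1/2}$ of $E_Sf$.

### A.2. Proof of theorem 1

Fix $r$. The windows with a given frame and signature $s$ have total weight at most $e^{-\kappa|s|}/M$. There are at most $ML$ frames, so inequality (2) gives $\sum_W\omega_r(W)\le1$.

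The weights depend only on the screening observations. If $J$ meets no segment, then $p_r(J)$ is a valid $p$-value conditionally on those observations. Each window has at most $L^2$ subintervals. The conditional probability of flagging such a $J$ at resolution $r$ is therefore at most $\alpha/M=\alpha2^{-r}$. Summing over $r$ completes the proof.

### A.3. Proof of theorem 2

We prove a lemma that also covers several segments.

**Lemma 2.** Let the observations be independent. Suppose that they have distributions $Q$ on $W_{t_0}$, and distributions $(P_{t+1},\ldots,P_{t+w})$ on $W_t$ for all but at most $2qL$ values of $t$. Assume conditions (4) and (5) and $\Lambda_r\le n^{-\varepsilon}$, in either form allowed by theorem 2. Let $L\to\infty$, $\alpha\ge1/L$ and $u=b\log L+\log q=o(\log n)$.

There is a constant $C_1$, depending only on $r$, $\varepsilon$ and the constants in (5), such that the following holds for large $n$. Any given subinterval $J$ of the segment $I+t_0$ with $|J|\gamma^2\ge C_1u$ is flagged with probability at least $1-2/(qL)-n^{-\varepsilon/3}$.

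*Proof.* Since $\Lambda_r$ does not increase with $r$, we may take $r$ so large that $\delta=2/M$ satisfies $\delta(1+\varepsilon)\le\varepsilon/2$. The RWS uses this resolution when $n$ is large. Write $K_t$ for the exponent of the $t$th term of $\Lambda_r$. Let $X_t$ be the word of $W_t$, put $X=X_{t_0}$, and let $S$ be the distribution of $X$. It has at most $b$ steps.

*The signature of the true window.* By inequality (2) and Markov's inequality, the event

$$\Omega=\Big\{\sum_se^{-\kappa|s|}\mathcal L_s(X)\le qL\,S(X)\Big\}$$

has probability at least $1-1/(qL)$. Keeping only the term $s=\sigma(X)$, we see that $\Gamma(X)\le e^{-\kappa|\sigma(X)|}qL\,S(X)$ on $\Omega$. Also $S(X)\le e^{2\kappa b}\Gamma(X)$ by inequality (10). Hence, on $\Omega$,

$$\Gamma(X)\le qL\,S(X),\qquad \kappa|\sigma(X)|\le2\kappa b+\log(qL)\le Cu. \tag{11}$$

Combine the two parts of lemma 1. On $\Omega$, every word $x$ with $\sigma(x)=\sigma(X)$ and every score $f$ with at most $3b$ steps satisfy

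$$f(x)\ge E_Sf-C\|f\|\sqrt u. \tag{12}$$

*Imitations by the noise.* Let $t\equiv t_0\pmod M$ be such that $W_t$ has the noise distributions. We construct a non-random score $f$, depending on $t$ and having at most $3b$ steps, such that

$$\|f\|^2\le CK_t,\qquad E_Sf-\log Ee^{f(X_t)}\ge(1-1/M)K_t-Cb. \tag{13}$$

Suppose first that $W_t$ avoids $\mathcal E$. Take $f_i(A)=\log\{Q_i(A)/P_{t+i}(A)\}$. This score has at most $2b$ steps, and $Ee^{f(X_t)}=1$. By condition (5) and Pinsker's inequality,

$$\|f_i\|_\infty^2\le c_r^{-2}\max_A|Q_i(A)-P_{t+i}(A)|^2\le c_r^{-2}K_r(Q_i,P_{t+i}). \tag{14}$$

The mean $E_Sf$ is the sum that defines $K_t$, with the reserved sites omitted. Its summands are at most $\log(1/c_r)$ and are constant on each of at most $2b$ intervals. An interval of length $l$ contains at most $l/M+1$ reserved sites. This proves (13).

Suppose next that $W_t$ meets $\mathcal E$, so that $K_t=2k\gamma^2$. For $i\in I$, let $f_i$ equal $2\gamma$ on the cells in $(0,\infty)$ and $-2\gamma$ on the others. Let $f_i=0$ for $i\notin I$. This score has at most three steps, and $\|f\|^2\le2K_t$. The segment has $k'\ge(1-1/M)k-1$ screening sites. We have $E_Sf\ge4k'\gamma^2$. Because the noise has median zero, $\log Ee^{f(X_t)}=k'\log\cosh(2\gamma)\le2k'\gamma^2$. Again (13) follows.

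The right-hand side of (12) is not random. Thus, by (12), (13) and Markov's inequality,

$$\Pr\{\Omega,\ \sigma(X_t)=\sigma(X)\}\le\exp\{-(1-1/M)K_t+Cb+C(uK_t)^{1/2}\}\le e^{-(1-\delta)K_t+Cu}.$$

The last step uses $C(uK_t)^{1/2}\le K_t/M+C^2Mu/4$. By inequality (9), the sum of these probabilities over $t$ is at most

$$e^{Cu}n^{\delta-\varepsilon(1-\delta)}\le e^{Cu}n^{-\varepsilon/2}\le n^{-\varepsilon/3}.$$

So, with probability at least $1-1/(qL)-n^{-\varepsilon/3}$, the event $\Omega$ holds and $N_r(W_{t_0})\le2qL$. By (11), the threshold in step 4 is then at least $e^{-C_2u}$ for a constant $C_2\ge1$.

*The reserved signs.* Take $C_1=4MC_2$. For large $n$, the interval $J$ contains $\nu\ge|J|/(2M)$ reserved sites, so $\nu\gamma^2/2\ge C_2u$. By Hoeffding's inequality, $B\ge\nu(1+\gamma)/2$ except with probability at most $e^{-\nu\gamma^2/2}\le1/(qL)$. When this holds, the same inequality gives $p_r(J)\le e^{-\nu\gamma^2/2}\le e^{-C_2u}$. Hence $J$ is flagged with the stated probability. $\square$

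To prove theorem 2, note that the type I error is at most $1/L$ by theorem 1. Under $P[t_0]$, fewer than $2L$ windows $W_t$ meet $W_{t_0}$. Apply lemma 2 with $q=1$ and with $J$ equal to the whole segment, which condition (7) permits. The type II error is at most $2/L+n^{-\varepsilon/3}$, uniformly in $t_0$.

### A.4. Proof of theorem 3

**Lemma 3.** For $t$ in a finite set $\mathcal T$, let $\mathbb P_t$ have density $e^{Z_t}$ with respect to $\mathbb P$, and let the $Z_t$ be independent under $\mathbb P$. For real numbers $a_t$, put $D=\sum_te^{-a_t}$ and $\eta=\max_t\mathbb P_t(Z_t>a_t)$. Then every test satisfies

$$E\psi+\max_tE_t(1-\psi)\ge1-\eta-D^{-1/2}.$$

*Proof.* Let $\pi_t=e^{-a_t}/D$ and $U=\sum_t\pi_te^{Z_t}\mathbf 1\{Z_t\le a_t\}$. Under $\mathbb P$ we have $EU\le1$ and $\mathrm{var}(U)\le\sum_t\pi_t^2e^{a_t}=1/D$. Therefore

$$\sum_t\pi_tE_t\psi\le\eta+E(U\psi)\le\eta+E\psi+D^{-1/2}.\qquad\square$$

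Write $K_t=K_{r,t}$. The terms with $K_t>\log n$ contribute at most 1 to $\Lambda_r$. Hence some residue class modulo $2L$ contains a set $\mathcal T$ on which $K_t\le\log n$ and

$$\sum_{t\in\mathcal T}e^{-K_t}\ge(n^\varepsilon-1)/(2L).$$

The windows $W_t$, $t\in\mathcal T$, are disjoint, and no window meets two of them.

In case (b), take $P'=P$. In case (a), define

$$P'_{t+i}=\sum_{A\in\mathcal A_r}P_{t+i}(A)\,Q_i(\cdot\mid A),\qquad t\in\mathcal T,\quad 1\le i\le w,$$

and leave all other sites unchanged. This preserves the probabilities of the cells of $\mathcal A_r$, and hence the median. A cell of a finer partition $\mathcal A_{r'}$ receives probability at least $c_rc_{r'}$. Each window has at most $2b+1\le3b$ runs. On $A\in\mathcal A_r$ we have $\mathrm dQ_i/\mathrm dP'_{t+i}=Q_i(A)/P_{t+i}(A)$.

In both cases, let $Z_t=\log(\mathrm dP'[t]/\mathrm dP')$ for $t\in\mathcal T$. These variables are independent under $P'$. Under $P'[t]$, the variable $Z_t$ has mean $K_t$, and its variance is at most $CK_t\le C\log n$ by (14) or (8). Take $a_t=K_t+(\varepsilon/2)\log n$. Chebyshev's inequality gives $\eta=O(1/\log n)$. Also $D\ge n^{-\varepsilon/2}(n^\varepsilon-1)/(2L)\to\infty$. Lemma 3 completes the proof.

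### A.5. Proof of theorem 4

**Lemma 4.** A smooth family satisfies conditions (5) and (8). Write $\Delta=\theta-\theta'$ and $K_r=K_r(f_\theta,f_{\theta'})$. Then

(a) $K_\infty\asymp|\Delta|^2$ uniformly on $\Theta^2$, and $K_\infty\sim\frac12\Delta^{\rm T}\mathcal I(\theta_0)\Delta$ as $\theta,\theta'\to\theta_0$;

(b) $\inf_{\theta\ne\theta'}K_r/K_\infty\to1$ as $r\to\infty$.

*Proof.* By Scheffé's lemma, $f_\theta$ is continuous in $L^1$. Cell probabilities are thus continuous and positive on a compact set, which gives condition (5).

We also use the following fact. If $\theta_m\to\theta_0$, $g_m\to g$ pointwise and $|g_m|\le C(1+G^2)$, then $E_{\theta_m}g_m\to E_{\theta_0}g$. To see this, note that the contribution of $\{G>z\}$ is $O(1/z)$ uniformly, by the third-moment bound. On $\{G\le z\}$, use $L^1$-continuity and dominated convergence.

Put $\ell=\log(f_\theta/f_{\theta'})$, so that $|\ell|\le|\Delta|G$. The preceding fact shows that $K_\infty$ is continuous on $\Theta^2$. We have $K_\infty=E_\theta(e^{-\ell}-1+\ell)$ and

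$$|e^{-\ell}-1+\ell-\ell^2/2|\le|\ell|^3(1+e^{-\ell})/6.$$

Therefore $K_\infty=\frac12E_\theta\ell^2+O(|\Delta|^3)$.

Suppose that $\theta,\theta'\to\theta_0$ and $\Delta/|\Delta|\to v$, and put $g=v^{\rm T}\dot\ell_{\theta_0}$. Then $\ell/|\Delta|\to g$ pointwise, so

$$K_\infty/|\Delta|^2\to\tfrac12E_{\theta_0}g^2>0. \tag{15}$$

Together with compactness and the positivity of $K_\infty$ off the diagonal, this proves part (a). Condition (8) follows because $E_\theta\ell^2\le C|\Delta|^2$.

Along the same sequence, for each cell $A$,

$$\frac1{|\Delta|}\int_A(f_\theta-f_{\theta'})=\int_0^1E_{\theta'+z\Delta}\Big(\frac{\Delta^{\rm T}\dot\ell_{\theta'+z\Delta}}{|\Delta|}\mathbf 1_A\Big)\mathrm dz\to E_{\theta_0}(g\mathbf 1_A).$$

A second-order expansion of the finite sum $K_r$ then gives

$$K_r/|\Delta|^2\to\tfrac12E_{\theta_0}\{E_{\theta_0}(g\mid\mathcal A_r)^2\}. \tag{16}$$

Suppose that part (b) fails. Then there are $\delta>0$ and pairs $\theta_m\ne\theta_m'$ at which $K_r\le(1-\delta)K_\infty$ for all $r\le m$. Pass to a subsequence along which the pairs and their directions converge.

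If the two limits differ, continuity gives $K_r\le(1-\delta)K_\infty$ at the limit for every $r$. This contradicts $K_r\uparrow K_\infty\in(0,\infty)$. If the limits coincide, (15) and (16) give $E\{E(g\mid\mathcal A_r)^2\}\le(1-\delta)Eg^2$ for every $r$. This contradicts the martingale convergence theorem. $\square$

By lemma 4(b) and inequality (9), for each $\delta\in(0,1)$ there is a finite $r$, depending only on $\delta$ and the family, such that

$$\Lambda_r\le n^\delta\Lambda_\infty^{1-\delta}. \tag{17}$$

Taking $\delta$ small, we obtain part (a) of theorem 4 from theorem 2. Part (b) follows from theorem 3(b).

### A.6. Proof of theorem 5

*Construction.* Put

$$l=\lceil\log L\rceil,\qquad m=\lfloor b/4\rfloor,\qquad N=\lfloor L/(ml)\rfloor,\qquad k=mNl.$$

Then $m\to\infty$, $m=o(\log n)$, $ml\sim(c/4)\log n$, $N\asymp L/\log n$ and $L\ge k\sim L$.

Divide the sites into consecutive blocks of length $Nl$, and divide each complete block into $N$ slots of length $l$. A member of $\mathcal P$ has distribution $N(0,\frac12)$ on one slot of each complete block and $N(0,1)$ everywhere else. A window meets at most $\{1+o(1)\}m$ blocks, so it has at most $\{2+o(1)\}m\le b$ runs.

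Let $\varepsilon=\min(c/60,\frac12)$. Let $Q$ consist of $k$ copies of $N(\mu,1)$, where $k\mu^2/2=(1-\varepsilon)\log n$. Then $\mu\to0$ and $k\gamma^2\asymp\log n$.

*Known noise.* The divergence of $N(\mu,1)$ from $N(0,\frac12)$ is $\mu^2+(1-\log2)/2$. Each $W_t$ contains at least $m-1$ complete blocks. Hence, for large $n$,

$$K_{\infty,t}\ge(1-\varepsilon)\log n+\tfrac12(1-\log2)(m-1)l\ge(1+\varepsilon)\log n,$$

and $\Lambda_\infty\le n^{-\varepsilon}$.

Given $P$, reject when $\log(\mathrm dP[t]/\mathrm dP)\ge(1-\delta)K_{\infty,t}$ for some $t$. For a small fixed $\delta$, the type I error tends to 0 by Markov's inequality and (9). The type II error is $O(1/\log n)$ by (8) and Chebyshev's inequality. Both bounds are uniform over $\mathcal P$.

*Unknown noise.* Choose the special slots independently and uniformly, and let $\bar P$ be the resulting mixture. Under $\bar P$ the blocks are independent. The density of a complete block relative to IID $N(0,1)$ observations is

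$$\Phi=\frac1N\sum_{\text{slots }V}\ \prod_{i\in V}\sqrt2\,e^{-Y_i^2/2}.$$

For IID $N(\mu,1)$ observations,

$$E\Phi=e^{-l\mu^2/4}\to1,\qquad \mathrm{var}(\Phi)\le(2/\sqrt3)^l/N\le CL^{0.15}/N.$$

By Chebyshev's inequality, the probability that $\Phi<\frac12$ in at least one of $m$ such blocks is at most $CL^{-0.85}\log^2n$. This tends to 0 because $L\ge\log^3n$.

Let $t$ be a multiple of $k$, so that $W_t$ is a union of $m$ blocks. The mixture of the distributions $P[t]$ has log-density

$$Z_t=\sum_{i\in W_t}(\mu Y_i-\mu^2/2)-\sum_{\text{blocks in }W_t}\log\Phi$$

with respect to $\bar P$. Under that mixture, the first sum is $(1-\varepsilon)\log n+O_p(\sqrt{\log n})$. With probability tending to 1, the second term contributes at most $m\log2=o(\log n)$.

Apply lemma 3 with $a_t=(1-\varepsilon/2)\log n$. Then $\eta\to0$ and $D=\lfloor n/k\rfloor n^{-1+\varepsilon/2}\to\infty$. The supremum of the risk over $\mathcal P$ is at least the risk in this mixture problem, which proves the theorem.

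### A.7. Proof of theorem 6

Work on the event of theorem 1. By the separation assumption, each flagged interval meets exactly one segment, and flagged intervals that meet different segments are disjoint. Each component is therefore attached to one segment $I$, and its reported interval meets no other segment.

Let $x$ be the smallest right end point in a component and $y$ the largest left end point. Every member meets $I$, so $x\ge\min I$ and $y\le\max I$. If $x\le y$, then $[x,y]\subseteq I$. If $y<x$, the same two inequalities show that $[y,x]$ meets $I$. This proves part (a).

For $j\in\mathcal S$, put $l_j=\lceil C_1u/\gamma_j^2\rceil$. For large $n$ we have $l_j\le|I_j|/2$. At most $2qL$ windows of any given length meet a segment, so lemma 2 applies. Use it for three intervals: $I_j$ itself, its first $l_j$ sites and its last $l_j$ sites. Except with probability at most $6/L+3qn^{-\varepsilon/3}=o(1)$, these are flagged for every $j\in\mathcal S$.

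Since $I_j$ is flagged, all flagged intervals that meet it form one component. In that component,

$$\min I_j\le x\le\min I_j+l_j-1<\max I_j-l_j+1\le y\le\max I_j.$$

Thus $\hat I_j\subseteq I_j$ and $|I_j\setminus\hat I_j|\le2l_j$. The statement for smooth families follows from (17).

### A.8. Proofs of corollaries 1 and 2

In both corollaries $\mu\to0$ and $h$ is continuous and positive. Hence $\gamma\sim\mu h(0)$ and

$$2k\gamma^2=\{4a\,h(0)^2+o(1)\}\log n, \tag{18}$$

so condition (7) holds. The theorems apply to every choice of $P=P^{(n)}$, so their conclusions are uniform over the classes considered.

For corollary 1, lemma 4(a) shows that any minimizer over $\tau$ of $K_\infty\{h(\cdot-\mu),h_\tau\}$ is within $O(\mu)$ of $\tau_0$. Since $\tau_0$ is interior, minimizing the quadratic expansion gives

$$\min_\tau K_\infty\{h(\cdot-\mu),h_\tau\}\sim\mu^2\mathcal I^*/2.$$

Hence $\Lambda_\infty\le n^{1-a\mathcal I^*+o(1)}$ for every admissible noise sequence. Equality holds, up to the $o(1)$ term, when every $\tau_i$ equals a minimizer. Theorem 4 gives both assertions.

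For corollary 2, let $\mathcal E$ be the set of sites at which $P_i$ differs from $h$, and take $b=1$. At most $kn^\rho$ windows $W_t$ meet $\mathcal E$. By lemma 4 and (18), for any $\delta>0$ there is an $r$ for which the modified sum in theorem 2 is at most

$$n^{1-(1-\delta)a\mathcal I+o(1)}+n^{\rho-4a\,h(0)^2+o(1)}.$$

If $a>a^*$ and $\delta$ is small, both exponents are negative, and theorem 2 applies.

If $a<1/\mathcal I$, apply theorem 4(b) to IID noise. It remains to consider $a<\rho/\{4h(0)^2\}$. Give the first $\lfloor n^\rho\rfloor$ sites the density

$$\frac{h(y-\mu)}{1+2\gamma}\mathbf 1\{y>0\}+\frac{h(y-\mu)}{1-2\gamma}\mathbf 1\{y\le0\},$$

which has median zero, and give the remaining sites the density $h$. The altered sites contain $n^{\rho-o(1)}$ disjoint windows of length $k$. For each of these windows, the log-likelihood ratio $Z_t$ has mean $2k\gamma^2\{1+o(1)\}$ and variance $O(\log n)$ under $P[t]$. Choose $\rho'$ with $4a\,h(0)^2<\rho'<\rho$ and take $a_t=\rho'\log n$. By (18) and Chebyshev's inequality, $\eta\to0$, whereas $D\to\infty$. Lemma 3 completes the proof.
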